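# The Price of Tolerance in Testing Structural Balance and Clusterability

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeled complete graph is $k$-clusterable if its vertices split into at most $k$ clusters with $(+)$ edges inside clusters and $(-)$ edges between them. The case $k=2$ is structural balance. We study how many adaptive edge queries are needed to distinguish graphs that are $(1-\varepsilon')$-fractions of the way to the rejection threshold from those beyond it: precisely, graphs that are $(1-\gamma)\varepsilon$-close to $k$-clusterable from graphs that are $\varepsilon$-far. For $\varepsilon$ below an absolute constant and all $\gamma\in(0,1]$, we show that the answer is
$$\Theta\Big(\frac1{\varepsilon\gamma^2}+\frac{\varepsilon^2}{\gamma^4}\Big)\ \text{ for }k=2,\qquad \Theta_k\Big(\frac1{\varepsilon\gamma^2}+\frac1{\gamma^4}\Big)\ \text{ for every fixed }k\ge3.$$
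When the number of clusters is unrestricted, we prove a lower bound of $\Omega(1/(\varepsilon\gamma^4))$ in the same range. Our hard instances embed an error-correcting code in a dense graph so that each bit of the code is expensive to read.

## 1 Introduction

In correlation clustering (Bansal et al., 2002), each pair of $n$ objects is labeled similar $(+)$ or dissimilar $(-)$. A clustering pays for every similar pair it separates and every dissimilar pair it joins. With two clusters, the minimum cost is the frustration index of a signed network, which measures its distance from structural balance (Cartwright & Harary, 1956).

Deng, Gao, He, and Wang (2026) studied what a number of queries independent of $n$ can reveal about this cost. Their testers reject graphs that are $\varepsilon$-far from the property and accept graphs that are much closer to it. For balance, they use $O(1/\varepsilon)$ queries and accept up to distance $\varepsilon/900$. For fixed $k$, they use $O(1/\varepsilon^4)$ queries and accept up to distance $\Theta(\varepsilon^4)$. They also prove an $\Omega(1/\varepsilon)$ lower bound.

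As they point out, Goldreich & Ron (2011) settled the non-tolerant problems up to logarithmic factors. This leaves the question of tolerance: how close can the acceptance threshold $(1-\gamma)\varepsilon$ be brought to $\varepsilon$, and at what cost?

There is a natural benchmark. Evaluating a *given* clustering to this precision is a coin-bias problem, and it takes $\Theta(1/(\varepsilon\gamma^2))$ queries. For fixed $k$, we determine exactly when evaluating the *optimal* clustering is harder.

### 1.1 Our Contributions

- We prove lower bounds for every $k$, including an unrestricted number of clusters, which we write as $k=\infty$.
- We give matching upper bounds for every fixed $k$, with no logarithmic gap.

Table 1: Query complexity. Our bounds are for tolerance $(1-\gamma)\varepsilon$, and our lower bounds assume small $\varepsilon$.

| Task | Deng et al.: queries; tolerance | Our L.B. | Our U.B. |
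|---|---|---|---|
| Structural balance | $O(1/\varepsilon)$; $\varepsilon/900$ | $\Omega\big(\frac1{\varepsilon\gamma^2}+\frac{\varepsilon^2}{\gamma^4}\big)$ | matching |
| Fixed $k\ge3$ | $O(1/\varepsilon^4)$; $\Theta(\varepsilon^4)$ | $\Omega\big(\frac1{\varepsilon\gamma^2}+\frac1{\gamma^4}\big)$ | matching |
| $k=\infty$ | $O(1/\varepsilon^2)$; $\Theta(\varepsilon^2)$ | $\Omega\big(\frac1{\varepsilon\gamma^4}\big)$ | — |

Our main result is the lower bound. The notion of an $(\varepsilon,\gamma)$-tester is given in Definition 2.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that for $0<\varepsilon\le\varepsilon_0$, $0<\gamma\le1$, and all sufficiently large $n$, every $(\varepsilon,\gamma)$-tester for $k$-clusterability makes*

- *$\Omega\big(\frac1{\varepsilon\gamma^2}+\frac{\varepsilon^2}{\gamma^4}\big)$ queries if $k=2$;*
- *$\Omega\big(\frac1{\varepsilon\gamma^2}+\frac{\min\{k,1/\varepsilon\}}{\gamma^4}\big)$ queries if $3\le k\le\infty$.*

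*The implied constants are absolute.*

In a nearly balanced graph, only an $O(\varepsilon)$ fraction of the vertices can be undecided between the two sides. Placing an instance of hardness $\gamma^{-4}$ on these vertices would give only $\varepsilon^4/\gamma^4$. We instead make the interactions among undecided vertices public, and use them to enforce the constraints of a code of length about $\varepsilon^2/\gamma^2$. The hidden input consists of the slight preferences of these vertices for one side or the other. The optimal cost detects whether the preferences form a codeword. A tester has to learn a constant fraction of them, at about $1/\gamma^2$ queries each.

**Theorem 2.** *Fix $k\ge2$. For all $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$, there is an adaptive $(\varepsilon,\gamma)$-tester for $k$-clusterability that makes*

- *$O\big(\frac1{\varepsilon\gamma^2}+\frac{\varepsilon^2}{\gamma^4}\big)$ queries if $k=2$;*
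- *$O_k\big(\frac1{\varepsilon\gamma^2}+\frac1{\gamma^4}\big)$ queries if $k\ge3$.*

In particular, the constant $900$ can be replaced by any constant above $1$ while keeping $O(1/\varepsilon)$ queries, and this holds for every fixed $k$. For small $\varepsilon$, the coin-bias benchmark is attainable for balance exactly when $\gamma=\Omega(\varepsilon^{3/2})$. For fixed $k\ge3$, it is attainable exactly when $\gamma=\Omega(\varepsilon^{1/2})$.

**Further Comparison with Related Work.** Additive estimators for dense problems (Goldreich et al., 1998; Alon et al., 2003) give testers with $\mathrm{poly}(1/(\varepsilon\gamma))$ queries. For $k=\infty$, Adriaens & Apers (2021) give $\widetilde O((\varepsilon\gamma)^{-7})$. Garg et al. (2026) prove tight query bounds for the different task of outputting a clustering, and lower bounds for estimating the cost with bounded memory.

Several of our ingredients come from earlier work.

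- Sparse parity systems with no short dependency were used for testing lower bounds by Bogdanov et al. (2002) and Ben-Sasson et al. (2005). Product codes, cut gadgets for parity, and the use of random signs to embed $\ell_2$ in $\ell_1$ are standard.
- Our algorithm starts with pivoting (Ailon et al., 2008; Bonchi et al., 2013). It separates decided from undecided vertices, as do the approximation schemes of Giotis & Guruswami (2006) and Karpinski & Schudy (2009). It also uses randomized multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015).
- The sampling theorems of Alon et al. (2003) and Mathieu & Schudy (2008) have error about $t^{-1/4}$ for $t$ vertices, which is too large here. We prove the bound we need in Lemma 4.4. Like Mathieu and Schudy, we insert vertices greedily.

## 2 Preliminaries

**Notation.** Let $G=(V,E^+\cup E^-)$ be a labeled complete graph on $n\ge2$ vertices. A query returns the label of one pair. We regard $(v,v)$ as a $(+)$ pair and write $N[v]$ for the set of $(+)$ neighbors of $v$, including $v$. The *mass* of $S\subseteq V$ is $|S|/n$. Random vertices are uniform and independent.

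**Definition 1** (Distance). A pair is a *disagreement* of a clustering if it is a separated $(+)$ pair or a joined $(-)$ pair. Let $\mathrm{dist}_k(G)$ be the minimum number of disagreements over clusterings with at most $k$ clusters, divided by $\binom n2$.

**Definition 2** (Tolerant tester). An *$(\varepsilon,\gamma)$-tester* is a randomized, possibly adaptive algorithm. With probability at least $2/3$, it answers "YES" if $\mathrm{dist}_k(G)\le(1-\gamma)\varepsilon$ and "NO" if $\mathrm{dist}_k(G)\ge\varepsilon$.

We write a clustering as a labeling $x$ of the vertices, and let $D(x)$ be the probability that a random ordered pair is a disagreement. Then $\mathsf{OPT}:=\min_xD(x)=\frac{n-1}n\mathrm{dist}_k(G)$.

Besides the Chernoff–Hoeffding bounds and Pinsker's inequality, we use the following two results.

**Proposition 2.1** (Vector contraction; Maurer, 2016). *Let $\mathcal Z$ be a finite set of tuples $(z_1,\dots,z_t)$ of Euclidean vectors, and let $H_1,\dots,H_t$ be real-valued $L$-Lipschitz functions. For independent uniform signs $\sigma_a,\sigma_{aj}$,*
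$$\mathbb E\max_{z\in\mathcal Z}\sum_a\sigma_aH_a(z_a)\le\sqrt2\,L\;\mathbb E\max_{z\in\mathcal Z}\sum_{a,j}\sigma_{aj}z_{aj}.$$

**Proposition 2.2** (Efron–Stein). *Let $X$ be a function of $t$ independent variables, and let $X^{(a)}$ be its value after the $a$-th variable is resampled. Then $\mathrm{Var}(X)\le\frac12\sum_a\mathbb E(X-X^{(a)})^2$.*

## 3 Lower Bound for Tolerant Testing

This section proves Theorem 1. All constants in it are absolute. The notation $o(1)$ refers to $n\to\infty$ with the other parameters fixed, and masses are prescribed up to rounding.

### 3.1 Weighted Graphs and the First Term

Let $W(u,v)\in[-1,1]$ be symmetric weights with $W(v,v)=1$. Let $G(W)$ be the random graph whose $\pm1$ labels are independent with means $W(u,v)$. The expected cost of a clustering $x$ is
$$D_W(x)=\mathbb E_{u,v}\Big[\frac{1+W(u,v)}2-W(u,v)\,\mathbf 1[x_u=x_v]\Big].\tag{1}$$
Apply Hoeffding's inequality and a union bound over at most $n^n$ partitions. With probability $1-o(1)$, we get $\mathrm{dist}_k(G(W))=\min_xD_W(x)+o(1)$, where $x$ has at most $k$ clusters.

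If every off-diagonal weight is $1-2q\ge0$, a single cluster is optimal and costs $q+o(1)$. A tester must therefore distinguish $q_0=\max\{0,1-2\gamma\}\varepsilon$ from $q_1=(1+\gamma)\varepsilon$. Each new query contributes Kullback–Leibler divergence at most
$$\frac{(q_1-q_0)^2}{q_1(1-q_1)}=O(\varepsilon\gamma^2).$$
The chain rule and Pinsker's inequality give the standard bound $\Omega(1/(\varepsilon\gamma^2))$ for every $k$.

### 3.2 The Hard Instances

We start from a sparse multigraph whose maximum cuts describe a code. We call its vertices *spins*. For an assignment $x$ of signs to the spins and an edge set $F$, let $\mathrm{cut}_F(x)$ count the edges of $F$ whose endpoints differ. We write $d_H$ for Hamming distance.

**Lemma 3.1.** *There are constants $c_0>0$, $d$, and $\ell_0$ such that the following holds whenever $N\ge\ell_0$ and either $B=1$ or $B\ge\ell_0$. There exist a loopless multigraph $\Gamma$ of maximum degree at most $d$, a set $T$ of $BN$ spins, and a code $\mathcal C\subseteq\{\pm1\}^T$ with these properties.*

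1. *The spins form $B$ blocks of size $O(N)$, and the edges form bundles of size $O(N)$. Each bundle lies inside one block or runs between two blocks. Each block meets $O(1)$ bundles. For each bundle $F$, $\mathrm{cut}_F(x)$ is always even.*
2. *We have $|\mathcal C|\le2^{|T|/5}$. Any set of at most $c_0|T|$ coordinates of a uniform codeword is uniformly distributed.*
3. *Let $\mathrm{def}(x)=\sum_F\big(\max_{x'}\mathrm{cut}_F(x')-\mathrm{cut}_F(x)\big)$, summed over bundles. Every codeword extends to some $x$ with $\mathrm{def}(x)=0$. Every $x$ satisfies $d_H(x_T,\mathcal C)\le\mathrm{def}(x)$.*

The proof is in Appendix A. We now turn $\Gamma$ into a dense instance.

---

**Construction 1. The weighted graph $W_h$**

**Parameters:** masses $m>0$ and $0<p\le\kappa m$, a bias $0<\beta\le1/8$, and a string $h\in\{\pm1\}^T$. Set $h_i=0$ for spins outside $T$.

1. **Cores.** Each block $b$ has two vertex sets $P_b^+$ and $P_b^-$, each of mass $m$.
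2. **Spin vertices.** Each spin $i$ of block $b$ has a vertex set of mass $p/N$. These vertices are *attached* to $P_b^+$ and $P_b^-$, with weight $\frac34\pm\beta h_i$ to $P_b^\pm$.
3. **Probes.** Each bundle $F$ and each $g\in\{\pm1\}^F$ have a vertex set of mass $p2^{-|F|}$. These vertices are attached to two cores, with weight $\frac34$ to both. Orient each $e\in F$ as $(e',e'')$.
   - If $F$ lies inside block $b$, the cores are $P_b^+$ and $P_b^-$. The weight to the vertices of a spin $i$ of this block is $\frac1d\big(\sum_{e:e'=i}g_e-\sum_{e:e''=i}g_e\big)$.
   - If $F$ runs between blocks $b$ and $b'$, orient its edges from $b$ to $b'$. The cores are $P_b^+$ and $P_{b'}^+$. The weight to the vertices of a spin $i$ of these blocks is $\frac1d\sum_{e\ni i}g_e$.
4. **Filler.** Any remaining mass forms one further set.
5. **Other weights.** Pairs inside a core or inside the filler have weight $1$. Unspecified pairs attached to a common core have weight $0$. All remaining pairs have weight $-1$.

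---

Spin vertices and probes are called *free*. Their total mass is $\Theta(Bp)$. We choose the constant $\kappa$ so that the vertices attached to any one core have mass at most $m/10$.

**Lemma 3.2.** *For large $n$, every optimal clustering of $W_h$ with an unrestricted number of clusters has the following form. The filler is a cluster, each core lies in its own cluster, and each free vertex joins one of its two cores.*

*Proof.* Define the affinity of $v$ to a set $S$ as $\frac1n\sum_{u\in S\setminus\{v\}}W(u,v)$. By (1), in an optimal clustering each vertex lies in a cluster of maximum affinity, and that affinity is nonnegative.

Suppose two vertices of one core lie in different clusters. They have weight $1$ to each other and equal weights to all other vertices. The affinity gains from moving either one to the other's cluster therefore sum to $2/n$, a contradiction. So no core is split, and the same argument applies to the filler. The filler has weight $-1$ to everything else, so it is a cluster by itself.

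If a cluster contains two cores, each has affinity at most $-m+m/10<0$ to the rest of the cluster. Splitting one off would lower the cost, so the cores are separated.

A free vertex has weight above $-1$ to free vertices of total mass at most $m/5$. Its affinity to the cluster of a core to which it is not attached is thus at most $-m+m/5<0$. Hence the cluster of a core contains only the core and vertices attached to it. It follows that a free vertex has affinity at least $5m/8-m/10$ to the clusters of its own two cores. Its affinity to a cluster with no core is at most $m/5$, which is smaller. $\square$

Such a clustering has $2B$ clusters, plus one if there is a filler. It is therefore also optimal for every $k$ at least this large.

**Lemma 3.3.** *Fix $\Gamma$ and $\beta$. There is a quadratic form $v_0=v_0(m,p)$, with $v_0=\Theta(Bmp)$ in the range of Construction 1, for which the following hold. Here $c_1,c_2>0$ are constants.*

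- *If $h\in\mathcal C$, then $\min D_{W_h}=v_0+o(1)$.*
- *If $d_H(h,\mathcal C)\ge|T|/10$ and $2m\beta\le c_1p/\sqrt N$, then $\min D_{W_h}\ge(1+c_2\beta)v_0-o(1)$.*

*Proof.* We optimize over the clusterings described in Lemma 3.2. Once the probes are placed, the cost is linear in the placement of the spin vertices, and all vertices of one spin have the same coefficient. We may therefore assume that all vertices of spin $i$ in block $b$ join $P_b^{x_i}$, for some sign assignment $x$. Given $x$, the probes can be optimized separately.

For a probe indexed by $(F,g)$, put
$$S=\sum_{e\in F}g_e\,\frac{x_{e'}-x_{e''}}2.$$
Measure its affinity to the spin vertices of a cluster in units of $p/(Nd)$.

- If $F$ lies inside a block, its two options give $S$ and $-S$. The better one gives $|S|$.
- Otherwise, they give $\sum_eg_e(1+x_{e'})/2$ and $\sum_eg_e(1+x_{e''})/2$. The better one gives their mean plus $|S|/2$. The mean averages to zero over $g$.

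For uniform $g$, the variable $S$ is a sum of $\mathrm{cut}_F(x)$ independent signs. Let $\phi(r)$ be the expected absolute value of a sum of $r$ independent signs. The first term of (1) does not depend on $h$, because the cores have equal masses. We obtain
$$\min D_{W_h}=v_1-\frac{2p}N\max_x\Psi_h(x)+o(1),$$
$$\Psi_h(x)=m\beta\sum_{i\in T}h_ix_i+\frac pd\sum_F\lambda_F\,\phi(\mathrm{cut}_F(x)).$$
Here $\lambda_F\in\{1,\frac12\}$. The term $v_1$ is independent of $h$, and it is a quadratic form in $(m,p)$ because pairs touching the filler cost nothing.

The increment $\phi(r+1)-\phi(r)$ equals the probability that $r$ signs sum to zero. Hence
$$\phi(2j+2)-\phi(2j)=\binom{2j}j4^{-j}=\Omega\big(1/\sqrt{j+1}\big).$$
Let $\Psi^*=m\beta|T|+\frac pd\sum_F\lambda_F\,\phi(\max_x\mathrm{cut}_F(x))$. Cut sizes are even and $O(N)$, so for some constant $c_1>0$,
$$\Psi^*-\Psi_h(x)\ge2m\beta\,d_H(x_T,h)+\frac{c_1p}{\sqrt N}\,\mathrm{def}(x).\tag{2}$$

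Set $v_0=v_1-2p\Psi^*/N$. If $h\in\mathcal C$, an extension of $h$ with $\mathrm{def}(x)=0$ attains $\Psi^*$, which proves the first claim. In this clustering each free vertex pays $\Theta(m)$ against its two cores and $O(m)$ against other free vertices. No other pair costs anything, so $v_0=\Theta(Bmp)$.

Under the hypotheses of the second claim, the right side of (2) is at least
$$2m\beta\big(d_H(x_T,h)+d_H(x_T,\mathcal C)\big)\ge m\beta BN/5.$$
The optimum therefore exceeds $v_0$ by at least $\frac25\beta Bmp-o(1)$. $\square$

### 3.3 Indistinguishability

**Lemma 3.4.** *There is a constant $c_3>0$ such that the following holds for $\beta\le c_3$. Let an algorithm make at most $c_3BN/\beta^2$ queries to $G(W_h)$. Its acceptance probabilities for uniform $h\in\mathcal C$ and for uniform $h\in\{\pm1\}^T$ differ by at most $0.02$.*

*Proof.* We simulate the algorithm while reading few coordinates of $h$. We may assume that it never repeats a query.

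The bit $h_i$ affects only the pairs between the vertices of spin $i$ and their two cores. We answer such queries from two streams of independent labels, with means $\frac34+\beta h_i$ and $\frac34-\beta h_i$.

Put $\theta=c_0/200$. Between the cases $h_i=1$ and $h_i=-1$, each label has divergence $O(\beta^2)$. By Pinsker's inequality, there is an integer $t=\Theta(1/\beta^2)$ for which the two joint laws of the first $t$ labels of both streams have total variation distance at most $\theta$. These laws can be written as $(1-\theta)P_0+\theta P_{h_i}$, where $P_0$ does not depend on $h_i$.

For each $i\in T$, the simulator tosses a coin with heads probability $\theta$. On heads, it reads $h_i$ and draws the two prefixes from $P_{h_i}$. On tails, it draws them from $P_0$, and it reads $h_i$ only if a stream is needed beyond its prefix. This simulation is exact.

With probability at least $0.99$ there are at most $c_0|T|/2$ heads. For small $c_3$, the number of other coordinates read is at most $c_3|T|/(\beta^2t)\le c_0|T|/2$. Stop the simulator if it tries to read more than $c_0|T|$ coordinates. This changes each acceptance probability by at most $0.01$. By Lemma 3.1(2), the stopped simulator behaves identically under the two distributions. $\square$

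*Proof of Theorem 1.* Section 3.1 gives the first term. For the second, let $c_4,c_5>0$ be sufficiently small constants and set $\beta=4\gamma/c_2$.

- For $k=2$, take $B=1$ and $N=\lfloor c_5\varepsilon^2/\gamma^2\rfloor$.
- For $k\ge3$, take $N=\lfloor c_5/\gamma^2\rfloor$. Take $B=\lfloor c_4\min\{k,1/\varepsilon\}\rfloor$ if this is at least $\ell_0$, and $B=1$ otherwise. Then $2B+1\le k$.

If $N<\ell_0$, the second term of the theorem is $O(1/(\varepsilon\gamma^2))$ and we are done. Otherwise $\gamma\le\sqrt{c_5}$, so we may assume $\gamma<1/4$ and $\beta\le\min\{c_3,1/8\}$.

Next we choose the masses so that $v_0=(1-2\gamma)\varepsilon$.

- For $k=2$, use no filler, so that $p$ determines $m=\Theta(1)$. The value $v_0=\Theta(p)$ is continuous in $p$. For $\varepsilon\le\varepsilon_0$, it meets the target at some $p=\Theta(\varepsilon)$.
- For $k\ge3$, set $p=\kappa m$. The target is met at some $m=\Theta(\sqrt{\varepsilon/B})$. The cores and free vertices have total mass $O(\sqrt{B\varepsilon})$, which is below $1$ when $c_4$ and $\varepsilon_0$ are small. The filler takes the rest.

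In both cases, $2m\beta\le c_1p/\sqrt N$ holds when $c_5$ is small.

For $h\in\mathcal C$, the graph $G(W_h)$ is $(1-\gamma)\varepsilon$-close with probability $1-o(1)$. A Hamming ball of radius $|T|/10$ has at most $2^{0.47|T|}$ points. So a uniform $h$ is within this distance of $\mathcal C$ with probability at most $2^{-0.3|T|}$, which is below $0.01$ for large $\ell_0$. Outside this event, Lemma 3.3 gives
$$\min D_{W_h}\ge(1+4\gamma)(1-2\gamma)\varepsilon-o(1).$$
Since $(1+4\gamma)(1-2\gamma)>1$, the graph is then $\varepsilon$-far with probability $1-o(1)$.

A tester thus distinguishes the two distributions with advantage above $0.3$. By Lemma 3.4 it makes $\Omega(BN/\gamma^2)$ queries, which is the second term in both cases. $\square$

## 4 Upper Bound for Tolerant Testing

This section proves Theorem 2. Constants may now depend on $k$. After replacing $\varepsilon$ by $\varepsilon(n-1)/n$, we must distinguish $\mathsf{OPT}\le(1-\gamma)\varepsilon$ from $\mathsf{OPT}\ge\varepsilon$.

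Let $\eta\le1/2$ be a small constant multiple of $\gamma$, and let $\tau=\sqrt\varepsilon$. Put $\alpha=1$ if $k=2$, and $\alpha=\tau$ if $k\ge3$. Our query budget is
$$O\Big(\frac1{\varepsilon\eta^2}+\frac{\varepsilon^2}{\alpha^4\eta^4}\Big).\tag{3}$$

---

**Algorithm 1. A tolerant tester for $k$-clusterability**

**Input:** a labeled complete graph $G$ and parameters $\varepsilon,\gamma$.

1. Find a reference labeling $y$ of cost $O(\varepsilon)$ (Lemma 4.1). If this fails, return "NO".
2. Fix a rule giving each vertex a list of plausible labels (Lemma 4.2).
3. Estimate $D(y)$ and the average improvement $\mathbb E\,I$ available to a single vertex (Lemma 4.3).
4. Estimate the correction $R$ caused by simultaneous moves (Lemma 4.5).
5. Return "YES" if the estimate of $D(y)-2\,\mathbb E\,I+R$ is below $(1-\gamma/2)\varepsilon$, and "NO" otherwise.

---

### 4.1 The Reference Labeling

**Lemma 4.1.** *There are a constant $C_1\ge1$ and an $O(1/\varepsilon)$-query procedure that either fails or returns a labeling $y:V\to[k]$, each value of which can be computed with $O(1)$ queries. With probability at least $0.98$, any returned labeling has $D(y)\le C_1\varepsilon$, and the procedure does not fail if $\mathsf{OPT}\le\varepsilon$.*

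*Proof.* A trial picks $r\in\{0,\dots,k-1\}$ uniformly and then picks pivots $p_1,\dots,p_r$. To pick $p_j$, it draws up to $\lceil1/\tau\rceil$ vertices and takes the first one outside $\bigcup_{i<j}N[p_i]$. If there is none, the trial is discarded. A vertex $v$ gets the first label $j$ with $v\in N[p_j]$, or label $r+1$ if there is no such $j$.

Suppose $\mathsf{OPT}\le\varepsilon$. Let the optimal clusters $S_1,\dots,S_k$ have masses $s_1\ge\dots\ge s_k$. With probability $1/k$, the trial picks
$$r=\min\big\{k-1,\ |\{j:s_j^2\ge8k\varepsilon\}|\big\}.$$
For $j\le r$, put $b_j=2k\varepsilon/s_j\le s_j/4$. Call $v\in S_j$ *typical* if $N[v]\triangle S_j$ has mass at most $2\varepsilon/s_j$. By Markov's inequality, at least half of $S_j$ is typical.

Suppose $p_i$ is a typical member of $S_i$ for every $i<j$. The uncovered set then differs from $\bigcup_{i\ge j}S_i$ in mass at most $b_j$. So it has mass at most $(k+\frac14)s_j$, and it contains typical members of $S_j$ of mass at least $s_j/4\ge\tau$. By induction, with probability $\Omega(1)$ every $p_j$ is a typical member of $S_j$.

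In that event, class $j\le r$ of $y$ differs from $S_j$ in mass at most $b_j$. This affects a fraction at most $2b_j(s_j+b_j)=O(\varepsilon)$ of the pairs. If $r\ge1$, the last class differs from $Z=\bigcup_{j>r}S_j$ in mass at most $b_r$, which affects a fraction at most $2b_r(ks_r+b_r)=O(\varepsilon)$. If $r=0$, it equals $Z$. Finally, $Z$ is a single optimal cluster or has mass $O(\tau)$, so merging its clusters costs $O(\varepsilon)$. Hence $D(y)\le C\varepsilon$ for a constant $C\ge1$.

Run sufficiently many, but $O(1)$, trials. Estimate each cost from $O(1/\varepsilon)$ random pairs, and return any labeling whose estimate is at most $2C\varepsilon$. The Chernoff bound gives the lemma with $C_1=4C$. $\square$

### 4.2 Decomposing the Optimum

Fix $y$ with $D(y)\le C_1\varepsilon$. Let $a_j$ be the mass of $y^{-1}(j)$, and let $c_j(v)$ be the mass of $N[v]\triangle y^{-1}(j)$. Define
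$$I(v)=c_{y_v}(v)-\min_jc_j(v),\qquad f_j(v)=2\big(c_j(v)-c_{y_v}(v)\big).$$
Let $\chi_{uv}(i,j)$ indicate that $(u,v)$ is a disagreement when $u$ has label $i$ and $v$ has label $j$. Set
$$K(u,i;v,j)=\chi_{uv}(i,j)-\chi_{uv}(y_u,j)-\chi_{uv}(i,y_v)+\chi_{uv}(y_u,y_v).$$
This kernel is symmetric, satisfies $|K|\le2$, and vanishes if $i=y_u$ or $j=y_v$. Every labeling $x$ satisfies
$$D(x)=D(y)+\mathbb E_vf_{x_v}(v)+\mathbb E_{u,v}K(u,x_u;v,x_v).\tag{4}$$

For $i\ne j$, let $V_{ij}=y^{-1}(\{i,j\})$ and $a_{ij}=a_i+a_j$. If $y_v=i$, let $e_j(v)$ be the fraction of $u\in V_{ij}$ for which $(u,v)$ is a disagreement of $y$. Changing the label of $v$ from $i$ to $j$ flips $\chi_{uv}(y_u,\cdot)$ exactly for $u\in V_{ij}$. Therefore
$$c_j(v)-c_i(v)=a_{ij}\big(1-2e_j(v)\big),\qquad a_{ij}e_j(v)\le c_i(v),\qquad c_i(v)+c_j(v)\ge a_{ij}.\tag{5}$$

Put $\rho=k^2\sqrt{C_1\varepsilon}$. Using $O(1/\tau)$ samples, mark each label *heavy* or *light*. With probability at least $0.99$, heavy labels have $a_i\ge4\rho$ and light labels have $a_i\le8\rho$. We assume this from now on.

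For each pair $i\ne j$ that includes a heavy label, draw a sample of $\Theta(\log\frac1{\varepsilon\eta})$ vertices of $V_{ij}$ by rejection. For a vertex $v$ with $y_v=i$, the list $\Lambda(v)$ contains $i$. It contains $j\ne i$ if both labels are light, or if $v$ forms a disagreement with at least $1/8$ of the sample from $V_{ij}$. We call $v$ *active* if $|\Lambda(v)|>1$.

For $j\in\Lambda(v)$, let $g_j(v)=f_j(v)-\min_{j'\in\Lambda(v)}f_{j'}(v)\ge0$, and define
$$R=\min_{x:\ x_v\in\Lambda(v)}\Big\{\mathbb E_vg_{x_v}(v)+\mathbb E_{u,v}K(u,x_u;v,x_v)\Big\}.$$

**Lemma 4.2.** *With probability at least $0.99$, both of the following hold.*

1. *For $i\ne j$, $\ \mu_{ij}:=\Pr_v[y_v=i,\ j\in\Lambda(v)]=O(\varepsilon/\max\{a_{ij},\tau\})$.*
2. *$|\mathsf{OPT}-(D(y)-2\,\mathbb E\,I+R)|=O(\varepsilon\eta)$.*

*Proof.* If $i$ and $j$ are both light, then $\mu_{ij}$ and $a_{ij}$ are $O(\tau)$, which gives (1). Otherwise, Markov's inequality and (5) show that $j$ enters $\Lambda(v)$ with probability at most $8e_j(v)\le8c_i(v)/a_{ij}$. So $\mathbb E\mu_{ij}=O(\varepsilon/a_{ij})$, and a second use of Markov's inequality gives (1).

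Call $j$ *needed* for $v$ if $c_j(v)\le c_{y_v}(v)+2\rho$. If $j\ne y_v$ is needed and one of the two labels is heavy, then (5) gives $e_j(v)\ge1/4$. By Hoeffding's inequality, $j$ is omitted from $\Lambda(v)$ with probability at most $\varepsilon\eta$. So we may assume that the vertices missing a needed label have mass $O(\varepsilon\eta)$.

Let $x$ be optimal, and consider the table $\Pr_v[y_v=i,\ x_v=j]$. Two entries $q,q'$ in the same row or column give a $2qq'$ fraction of pairs that exactly one of $x,y$ joins. Hence $2qq'\le D(x)+D(y)\le2C_1\varepsilon$. The entries above $\sqrt{C_1\varepsilon}$ therefore form a partial matching. After renaming the labels of $x$, the two labelings differ on mass at most $\rho$.

By optimality, $x_v$ minimizes the mass of $N[v]\triangle x^{-1}(j)$ over $j$. That mass is within $\rho$ of $c_j(v)$, so $x_v$ is needed for $v$. Restricting labelings to the lists thus raises the optimum by $O(\varepsilon\eta)$.

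A minimizer of $f_j(v)$ is also needed. So $\mathbb E_v\min_{j\in\Lambda(v)}f_j(v)$ is within $O(\varepsilon\eta)$ of $-2\,\mathbb E\,I$. Claim (2) now follows from (4). $\square$

We assume these conclusions too. Since $\max\{a_{ij},\tau\}\ge\alpha$, the mass of the active vertices is at most a known number $\mu=\Theta(\varepsilon/\alpha)$, with $\mu\le1$. This is where the two cases of Theorem 2 differ: $\mu=\Theta(\varepsilon)$ for $k=2$, and $\mu=\Theta(\sqrt\varepsilon)$ for $k\ge3$.

### 4.3 Estimating the Terms

**Lemma 4.3.** *Both $D(y)$ and $\mathbb E\,I$ can be estimated with expected absolute error $O(\varepsilon\eta)$, using $O\big(\frac1{\varepsilon\eta^2}+\frac{\log^3(1/\eta)}{\tau\eta^2}\big)$ queries in expectation.*

*Proof.* For $D(y)$, sample $\lceil1/(\varepsilon\eta^2)\rceil$ pairs.

For $\mathbb E\,I$, consider a vertex $v$ with $y_v=i$, and put $w(v)=c_i(v)+\tau\mathbf 1[i\text{ is light}]$. Then $\mathbb Ew=O(\varepsilon)$. For $z\in[0,1]^k$, define
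$$\psi(z)=\frac{z_i^2-\min_jz_j^2}{z_i^2+\tau}\ \text{ if $i$ is light},\qquad \psi(z)=\frac{z_i^2-\min_jz_j^2}{\max\{z_i^2,\tau\}}\ \text{ if $i$ is heavy}.$$
Let $\psi_v$ be its value at $z_j=\sqrt{c_j(v)}$. If $i$ is heavy and $I(v)>0$, then (5) gives $c_i(v)\ge a_i/2\ge\tau$. Hence $I(v)=w(v)\psi_v$ in all cases.

The function $\psi$ is continuous and piecewise smooth, with values in $[0,1]$. Its gradient has norm $O(z_i/(z_i^2+\tau))=O(\tau^{-1/2})$, so it is $O(\tau^{-1/2})$-Lipschitz. An empirical mean $\hat c$ of $m$ Bernoulli variables with mean $c>0$ satisfies
$$\mathbb E(\sqrt{\hat c}-\sqrt c)^2\le\mathbb E(\hat c-c)^2/c\le1/m,$$
and the error is zero if $c=0$. Estimating all $c_j(v)$ from $m$ random vertices therefore estimates $\psi_v$ with mean squared error $O(1/(\tau m))$.

Let $J=\lceil2\log_2(1/\eta)\rceil$, and let $Y_\ell$ be this estimate for $m=2^\ell\lceil J^2/\tau\rceil$. Take independent Bernoulli variables $\xi_\ell$ of mean $2^{-\ell}$, and set
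$$Z=Y_0+\sum_{\ell=1}^J2^\ell\xi_\ell\,(Y_\ell-Y_{\ell-1}).$$
Then $\mathbb EZ=\mathbb EY_J=\psi_v+O(\eta)$. Each term of the sum has $L_2$ norm $O(1/J)$, so $\mathbb EZ^2=O(1)$. Computing only $Y_0$ and the terms with $\xi_\ell=1$ takes $O(J^3/\tau)$ queries in expectation.

A trial draws $u$ and $v$. Let $\omega$ be the indicator that $(u,v)$ is a disagreement of $y$, plus an independent Bernoulli variable of mean $\tau$ if $y_v$ is light. Thus $\mathbb E[\omega\mid v]=w(v)$. The trial returns $\omega Z$, computing $Z$ with fresh randomness only if $\omega>0$.

The output has mean $\mathbb E\,I+O(\varepsilon\eta)$ and second moment $O(\varepsilon)$. Its expected cost is $O(1+\varepsilon J^3/\tau)$. Averaging $\lceil1/(\varepsilon\eta^2)\rceil$ trials proves the lemma. $\square$

To estimate $R$, draw $v_1,\dots,v_t$ and consider
$$R_t=\min_{j_a\in\Lambda(v_a)}\Big\{\frac1t\sum_ag_{j_a}(v_a)+\frac1{t(t-1)}\sum_{a\ne b}K(v_a,j_a;v_b,j_b)\Big\}.$$

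**Lemma 4.4.** *If $t\ge\max\{2,1/\mu\}$, then $\mathbb E|R_t-R|=O(\mu^{3/2}/\sqrt t)$.*

The proof is in Appendix B.

**Lemma 4.5.** *The quantity $R$ can be estimated with expected absolute error $O(\varepsilon\eta)$, using $O\big(\frac{\log(1/(\varepsilon\eta))}{\tau\eta^2}+\frac{\varepsilon^2}{\alpha^4\eta^4}\big)$ queries in expectation.*

*Proof.* Every vertex has a label with $g_j=0$, and only active pairs contribute to the kernel term. So $|R|\le2\mu^2$. If $\mu^2\le\varepsilon\eta$, return $0$.

Otherwise, take $t=\lceil\mu^3/(\varepsilon\eta)^2\rceil=O(\varepsilon/(\alpha^3\eta^2))$. Then $t>1/\mu$, and Lemma 4.4 gives $\mathbb E|R_t-R|=O(\varepsilon\eta)$.

Since $t=O(1/(\tau\eta^2))$, computing the lists of the sampled vertices fits in the first term of the query bound. Querying all active pairs gives the required values of $K$. As $\varepsilon^2\le\alpha^4$, its expected cost is $O((\mu t)^2)=O(\varepsilon^2/(\alpha^4\eta^4))$.

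It remains to estimate the $f_j$. Draw $m=\lceil1/(\alpha\eta^2)\rceil$ further vertices and compute their labels under $y$. For a sampled $v$ with $y_v=i$ and for $j\in\Lambda(v)\setminus\{i\}$, query $v$ only against those of the $m$ vertices that lie in $V_{ij}$. By (5), this gives an unbiased estimate of $f_j(v)$ with variance at most $4a_{ij}/m$. Its expected cost is $a_{ij}m$.

Compute $R_t$ by exhaustive search, using these estimates. An error of $\delta$ in the values $f_j(v)$ changes each $g_j(v)$ by at most $2\delta$. By Lemma 4.2, the expected additional error is
$$O\Big(\sum_{i\ne j}\mu_{ij}\sqrt{a_{ij}/m}\Big)=O\big(\varepsilon/\sqrt{\alpha m}\big)=O(\varepsilon\eta).$$
The expected number of additional queries is
$$O(m)+t\sum_{i\ne j}\mu_{ij}a_{ij}m=O(m+t\varepsilon m)=O\Big(\frac1{\tau\eta^2}+\frac{\varepsilon^2}{\alpha^4\eta^4}\Big).\qquad\square$$

*Proof of Theorem 2.* The events assumed in Sections 4.1 and 4.2 hold with probability at least $0.96$. Given these events, a failure in Step 1 implies $\mathsf{OPT}>\varepsilon$, so the answer "NO" is correct.

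If Step 1 succeeds, the estimate in Step 5 has expected error $O(\varepsilon\eta)$. When $\eta/\gamma$ is small enough, the error is below $\gamma\varepsilon/2$ with probability at least $0.99$.

The logarithmic terms in the query bounds, including the cost of rejection sampling, are absorbed by (3). Indeed, $\log(1/\varepsilon)/\tau=O(1/\varepsilon)$, and
$$\frac{\log^3(1/\eta)}{\tau\eta^2}=O\big(\varepsilon^{-1/2}\eta^{-7/3}\big)=O\Big(\Big(\frac1{\varepsilon\eta^2}\Big)^{5/6}\Big(\frac{\varepsilon^2}{\eta^4}\Big)^{1/6}\Big).$$
Stopping after a large constant times (3) queries makes the bound hold in the worst case. This adds at most $0.01$ to the error probability. $\square$

## 5 Discussion and Conclusion

For small $\varepsilon$ and every fixed $k$, Theorems 1 and 2 determine the query complexity of tolerant testing up to constant factors. They do not determine its dependence on $k$, and we have no matching upper bound for $k=\infty$.

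Our tester is adaptive, and its exhaustive search takes time exponential in the number of sampled active vertices. That number is $O(\varepsilon^2/\gamma^2)$ in expectation for balance and $O_k(1/\gamma^2)$ for $k\ge3$. We leave open whether a non-adaptive tester can achieve the same query bounds.

## References

- F. Adriaens and S. Apers. Testing properties of signed graphs. arXiv:2102.07587, 2021.
- N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *JACM*, 2008.
- N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *FOCS*, 2002.
- E. Ben-Sasson, P. Harsha, and S. Raskhodnikova. Some 3CNF properties are hard to test. *SICOMP*, 2005.
- A. Bogdanov, K. Obata, and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
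- F. Bonchi, D. García-Soriano, and K. Kutzkov. Local correlation clustering. arXiv:1312.5105, 2013.
- D. Cartwright and F. Harary. Structural balance: a generalization of Heider's theory. *Psychological Review*, 1956.
- C. Deng, J. Gao, S. He, and C. Wang. Efficient testing for correlation clustering: improved algorithms and optimal bounds. *ICLR*, 2026.
- S. Garg, S. He, and P. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104, 2026.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- I. Giotis and V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2006.
- O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
- O. Goldreich and D. Ron. Algorithmic aspects of property testing in the dense graphs model. *SICOMP*, 2011.
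- M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.
- C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

## A Missing Proof of Lemma 3.1

We identify $\{\pm1\}$ under multiplication with $\mathbb F_2$.

**Parity systems.** Let $r\in\{3,4\}$ and let $\ell$ be large. We first find $\ell$ parities, each a product of $r$ entries from a set of $s=\lfloor\ell/10\rfloor$ variables. We require that every variable occur $O(1)$ times, and that any $c\ell$ or fewer parities be linearly independent, for a constant $c>0$.

Draw $2\ell$ uniform tuples from $[s]^r$. If $j$ of them form a dependency, each of their variables occurs at least twice. So at least $3j/2$ of their entries repeat an earlier entry. For $rj\le s$, the probability that some $j$ tuples do this is at most
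$$\binom{2\ell}j\,2^{rj}\Big(\frac{rj}s\Big)^{3j/2}\le\big(C\sqrt{j/\ell}\big)^j$$
for a constant $C$. For small $c$, the sum over $1\le j\le c\ell$ is at most $1/4$.

The variable in a given entry occurs at most $1+2\ell r/s=O(1)$ times in expectation. For a large constant $d_0$, a given tuple therefore contains a variable with more than $d_0$ occurrences with probability at most $1/10$. With probability at least $4/5$, at most $\ell$ tuples contain such a variable. Fix an outcome in which both good events hold, and keep $\ell$ of the other tuples.

**The code.** Let $T=[B]\times[N]$. Each row $b$ has its own copy of the system with $(r,\ell)=(3,N)$. If $B>1$, each column $t$ also has its own copy of the system with $(r,\ell)=(4,B)$.

Coordinate $(b,t)$ of a codeword is the $t$-th parity of row $b$, multiplied by the $b$-th parity of column $t$ if $B>1$. There are at most $BN/5$ variables, so $|\mathcal C|\le2^{|T|/5}$.

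Consider a nonempty dependency among the coordinates. The copies use disjoint variables, so its intersection with each row or column is a dependency of the corresponding system. If $B>1$, it meets some column in more than $cB$ rows, and it meets each of these rows in more than $cN$ coordinates. If $B=1$, it has more than $cN$ coordinates. This proves property 2 with $c_0=c^2$.

**The multigraph.** Create one spin for each coordinate and each variable. Block $b$ holds the coordinates and variables of row $b$. It also holds the $b$-th variable of every column, if that variable exists.

If $B>1$, give each coordinate $(b,t)$ four *copy spins* in block $b$, one for each entry of its column parity. Join each copy spin to the corresponding variable by an edge. When all four edges are cut, the product of the copies equals the column parity. For each $b$ and each of the four positions, these $N$ edges form one bundle.

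For each coordinate, list its spin, its three row entries, and its copy spins. The list has $q\in\{4,8\}$ entries. Add $q/2$ new spins to the block and list each of them twice. Join every two entries of the resulting list that are different spins.

If $j$ of the $2q$ entries equal $+1$, this gadget has $j(2q-j)$ cut edges. That number is at most $q^2$, with equality exactly when $j=q$. The new spins can supply any even number of $+1$ entries from $0$ to $q$. So $q^2$ is attainable exactly when the first $q$ entries have product $+1$. The gadgets in one block together form one bundle.

Finally, double every edge. Property 1 now follows from the bound on the number of occurrences of each variable.

Every assignment of the variables extends to an assignment that cuts all copy edges and maximizes all gadgets. Its restriction to $T$ is the corresponding codeword, and it has $\mathrm{def}=0$.

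Conversely, take any assignment $x$ and the codeword generated by its variables. This codeword can differ from $x_T$ at a coordinate only if that coordinate's gadget is not maximized or one of its copy edges is uncut. Each such coordinate contributes at least $1$ to $\mathrm{def}(x)$. This proves property 3. $\square$

## B Missing Proof of Lemma 4.4

Write $r_t=\mathbb ER_t$. We show that $r_t$ tends to $R$, that it grows slowly with $t$, and that $R_t$ is concentrated.

**The limit.** Labeling the sample by a minimizer for $R$ shows that $r_t\le R$.

A *fractional labeling* gives each vertex a distribution on its list. In its objective, the two ends of a pair draw labels independently, even when they are the same vertex. Fractional labelings cannot have objective below $R$. Indeed, by (4) the objective is the disagreement probability minus a constant. Rounding each vertex independently preserves the expected cost of distinct pairs and makes the cost of diagonal pairs zero.

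A labeled sample defines a fractional labeling through its label frequencies. As $t\to\infty$, the empirical distribution on the finite set $V$ tends to the uniform one, so the two objectives differ by $o(1)$. Hence $r_t\to R$.

**Inserting one vertex.** Let $z_a=(v_a,j_a)$ be an optimal labeled sample for $R_t$. Write $R_t=F+U$, where $F$ is the average of the $g$ terms and $U$ is the average of the $K$ terms. For a labeled sample $z=(z_1,\dots,z_t)$, define
$$\kappa_z(v,j)=\frac1t\sum_bK(v,j;z_b),\qquad H_z(v)=\min_{j\in\Lambda(v)}\big\{g_j(v)+2\kappa_z(v,j)\big\}.$$
Keep the old labels and give a fresh vertex $v_{t+1}$ its best label. This yields
$$R_{t+1}\le R_t+\frac{H_z(v_{t+1})-F-2U}{t+1}.\tag{6}$$
On the old sample, using the labels $j_a$ in the minimum gives
$$\frac1t\sum_aH_z(v_a)\le F+2U-\frac{2U}t+\frac2{t^2}\sum_aK(z_a;z_a).\tag{7}$$
Only active vertices contribute to $K$. So the last two terms of (7) have expected absolute value $O(\mu/t)$.

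We next bound
$$\Delta_t:=\mathbb E\Big[H_z(v_{t+1})-\frac1t\sum_aH_z(v_a)\Big].$$
Draw a second sample $v'_1,\dots,v'_t$. Let $\mathcal Z$ be the set of labeled samples whose $b$-th entry is $v_b$ or $v'_b$ with a label from its list. This set contains the optimal $z$, and it is unchanged when any $v_a$ is swapped with $v'_a$. Introducing independent random swaps gives
$$\Delta_t\le\frac1t\,\mathbb E\max_{z\in\mathcal Z}\sum_a\sigma_a\big(H_z(v'_a)-H_z(v_a)\big)\le\frac2t\,\mathbb E\max_{z\in\mathcal Z}\sum_a\sigma_aH_z(v_a).$$
The value $H_z(v_a)$ is a $2$-Lipschitz function of the vector $(\kappa_z(v_a,j))_{j\in\Lambda(v_a)}$. Applying Proposition 2.1 conditionally on both samples,
$$\Delta_t\le\frac{4\sqrt2}{t^2}\sum_b\mathbb E\max_{z_b}\Big|\sum_a\sum_{j\in\Lambda(v_a)}\sigma_{aj}K(v_a,j;z_b)\Big|.$$

Let $M$ be the number of active vertices among the $2t$ draws. At most $M$ indices $b$ contribute to this sum. Each has at most $2k$ choices of $z_b$, and each inner sum has second moment at most $4kM$ over the signs. So each expected maximum is $O(\sqrt M)$.

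Since $\mu t\ge1$, we have $\mathbb EM^2=O((\mu t)^2)$. Therefore
$$\Delta_t=O\big(\mathbb EM^{3/2}/t^2\big)=O\big(\mu^{3/2}/\sqrt t\big).$$
We also have $\mu/t\le\mu^{3/2}/\sqrt t$. Combining these bounds with (6) and (7) gives $r_{t+1}-r_t\le O(\mu^{3/2}t^{-3/2})$. Summing from $t$ to infinity,
$$0\le R-r_t\le O\big(\mu^{3/2}/\sqrt t\big).$$

**Concentration.** Resample $v_a$. If the old and new vertices are both inactive, $R_t$ does not change.

Otherwise, keep the other labels and give the new vertex a label with $g_j=0$. The $g$ term does not increase. The $K$ term changes by $O(M_a/t^2)$, where $M_a$ counts the active vertices in the other positions. By symmetry, $|R_t-R_t^{(a)}|=O(M_a/t^2)$.

This second case has probability at most $2\mu$ and is independent of $M_a$. Proposition 2.2 gives
$$\mathrm{Var}(R_t)=O\Big(t\cdot\mu\cdot\frac{(\mu t)^2}{t^4}\Big)=O(\mu^3/t).$$
Together with the bound on $R-r_t$, this proves the lemma. $\square$
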